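# Localization of Changes in Conditional Distributions under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a change in the conditional distribution of a response when the covariates may react to earlier observations. For independent covariates, Nie and Nicolae bounded a kernel statistic under the null and found its pointwise limit under the alternative. We construct a statistic with the same limit and a smaller null bound, uniformly over split points, and extend the analysis to covariates with feedback. We then determine the minimax localization error on the unit cube, up to logarithmic factors, for every dimension $p$ and Hölder exponent $b\le1$. When $p>2b$ this error is discontinuous in the size $\Delta$ of the change: it is of order $1/\Delta$ above $\Delta=n^{-b/p}$, and polynomially larger just below. One estimator attains both regimes without knowing $\Delta$ or $b$.

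## 1 Introduction

Many change point (CP) problems concern pairs $(x_t,y_t)$, $t=1,\dots,n$, where the object of interest is the law of $y_t$ given $x_t$. Nie and Nicolae [1] measure a change in this law by $\Delta$, the mean squared distance between two conditional mean embeddings. Their main result (Theorem 5.1 in [1]) treats i.i.d. covariates and a fixed split fraction. Under the null, it bounds their statistic by a quantity of order at least $\log n/(nm(h))$, where $m(h)$ is the small ball probability at bandwidth $h$. Under a fixed alternative, it gives convergence to a multiple of $\Delta$. It does not give a localization rate.

Independence of the covariates is often doubtful. In one application of [1], the covariate is the discount rate and the response is a market interest rate, and a central bank sets the former after observing the latter. We call this *feedback*. Under feedback the joint law of the pair can vary while the conditional law stays fixed, so methods for joint distributions no longer apply.

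How accurately can the change then be located? For $b$-Hölder embeddings on $[0,1]^p$, put $\gamma=\min\{b/p,1/2\}$. We show that, up to logarithmic factors, the minimax error is

$$
\begin{cases}
\Delta^{-1}, & \Delta\gg n^{-\gamma},\\[2pt]
\min\{n,\ \Delta^{-1}+n^{-2\gamma}\Delta^{-2-p/(2b)}\}, & \Delta\ll n^{-\gamma}.
\end{cases}\tag{1}
$$

Our contributions are: (i) a sharper, finite-sample form of the theorem of [1], for a modified statistic and without an entropy condition; (ii) localization guarantees under feedback in general covariate spaces; and (iii) our main result, an adaptive estimator and a matching lower bound that together establish (1).

## 2 Related Work

**Localization for unpaired data.** For a univariate mean, a detectable change can be located with error of the order of the inverse squared jump [2]. Nonparametric localization rates are known for independent [3] and mixing [4] sequences. Exchangeability yields confidence sets of optimal width when the likelihood ratio is known [5]. These works concern marginal distributions.

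**Paired data.** Besides [1], the closest work is by Mohr and Selk [6]. They obtain an $O_P(1)$ error for a fixed change in a conditional mean, assuming strong mixing and a fixed covariate law on each side of the change. For autoregressions they prove consistency. Conditional two-sample tests for independent samples are developed in [7]. The tests of [8] allow feedback and are built from confidence bounds for kernel ridge regression. None of these papers determines a minimax localization rate.

**Adaptively collected data.** Our design condition is a two-sided version of the smoothed adversary model, which [9] couples to independent sampling. Adaptivity is known to make estimation in linear models [10] and robust mean testing [11] harder. We borrow the use of predictable weights from [12], the removal of diagonal terms from quadratic functional estimation [13], and priors made of random bumps from minimax testing [14].

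## 3 Problem Statement

The pairs $(x_t,y_t)\in\mathcal X\times\mathcal Y$ are adapted to a filtration $(\mathcal F_t)$. The space $(\mathcal X,d)$ is semi-metric: the triangle inequality holds, but distinct points may be at distance zero. For an unknown distribution $F_X$ and a known $\Lambda\ge1$, we suppose

$$
\Lambda^{-1}F_X(\cdot)\le \mathbb P(x_t\in\cdot\mid\mathcal F_{t-1})\le\Lambda F_X(\cdot).\tag{2}
$$

The covariate mechanism is otherwise arbitrary and unknown. The independent design of [1] is the case $\Lambda=1$.

Given $\mathcal F_{t-1}$ and $x_t$, the response has law $F^0_{Y|X=x_t}$ if $t\le\tau^*$, and $F^1_{Y|X=x_t}$ otherwise. Here $\tau^*$ lies in $\mathcal T=\mathbb Z\cap[\rho_0n,(1-\rho_0)n]$, with $\rho_0\in(0,1/4]$ fixed. There are two tasks:

- (Detection) Test the null hypothesis $F^0=F^1$.
- (Localization) Under the alternative, estimate $\tau^*$.

**Notations.** Let $k_Y$ be a kernel on $\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H$, whose norm we write as $|\cdot|$. Set

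$$
\phi_t=k_Y(y_t,\cdot),\quad f_i(x)=\mathbb E_{Y\sim F^i_{Y|X=x}}k_Y(Y,\cdot),\quad g=f_0-f_1,\quad \Delta=\int|g|^2\,dF_X .
$$

The function $m(h)$ is a known lower bound on the $F_X$-mass of closed balls of radius $h$, and $(L,b)$ are the Hölder parameters of $f_0,f_1$ (see Section 5). Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $\Lambda$, $\rho_0$ and an upper bound on $4^bL$. Throughout, $n$ exceeds such a constant.

## 4 Methodology

### 4.1 Estimating the discrepancy

Under feedback, the Nadaraya–Watson weight of an observation depends on later covariates, and hence on that observation's own noise. We avoid this by fixing the weights in advance.

**Cells.** For $h>0$, take a maximal set of points with pairwise distances greater than $2h$, and let $\mathcal P_h$ be its Voronoi partition, with ties broken by index. Each cell contains a ball of radius $h$ and has diameter at most $4h$. Hence there are at most $1/m(h)$ cells.

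Let $\hat F$ be the empirical law of the first $n_0$ covariates, called the *pilot*. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\hat F)$, for scalar or $\mathcal H$-valued functions. Let $\Pi=\Pi_h$ replace a function by its $\hat F$-average on each cell of $\mathcal P_h$, and by zero on cells without pilot points. This is an orthogonal projection. Put $\Delta_0=\|g\|^2$.

**Quota estimates.** A *block* is an interval $J\subset(n_0,n]$ of length $\ell\le n_0$. We use only lengths for which we can choose a radius $r_\ell$, nonincreasing in $\ell$, with

$$
\ell\, m(r_\ell)\ge80\Lambda\log n. \tag{3}
$$

Put $\omega_\ell=\min\{1,r_\ell^b\}$. The cells $S$ of $\mathcal P_{r_\ell}$ are called *strata*, and $S$ has quota $q_S=\lceil\ell\hat F(S)/(4\Lambda^2)\rceil$. Let $J_S$ hold the first $q_S$ indices $t\in J$ with $x_t\in S$, or all of them if there are fewer. Define

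$$
\hat f_J=\sum_{S:\,q_S>0}\frac{\Pi\mathbb I_S}{q_S}\sum_{t\in J_S}\phi_t .
$$

**The sequence $\bar\Delta_t$.** Take $n_0=\ell\le\rho_0n/10$. Cut the remaining indices into consecutive blocks $J_1,J_1',\dots,J_R,J_R'$ of length $\ell$, discarding a remainder shorter than $2\ell$. If $s$ of these pairs have ended by time $t$, put

$$
\hat g_t=\frac1s\sum_{r\le s}\hat f_{J_r}-\frac1{R-s}\sum_{r>s}\hat f_{J_r}.
$$

Define $\hat g_t'$ in the same way from the $J_r'$, and set $\bar\Delta_t=\langle\hat g_t,\hat g'_t\rangle$.

### 4.2 Locating the change

Now take $n_0=\lfloor\rho_0n/6\rfloor$, and reserve the blocks

$$
E_1=(n_0,2n_0],\quad E_2=(2n_0,3n_0],\quad E_3=(n-2n_0,n-n_0],\quad E_4=(n-n_0,n].
$$

The first two precede the change and the last two follow it. Put $\hat g=\hat f_{E_1}-\hat f_{E_4}$ and $T_h=\langle\hat g,\hat f_{E_2}-\hat f_{E_3}\rangle$.

**Weak changes.** Tile $(3n_0,n-2n_0]$ from the left with blocks $J$ of length $\ell$, and score each by

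$$
Z_J=\big\langle\hat g,\ \hat f_J-\tfrac12(\hat f_{E_2}+\hat f_{E_3})\big\rangle .
$$

Let $\hat\tau(h,\ell)$ be the index just before the first block with $Z_J<0$, or $n$ if there is none. Define

$$
\mathcal R(h,\ell)=\omega_{n_0}\sqrt{\frac{\log n}{\ell m(h)}}+\omega_\ell\sqrt{\frac{\log n}{nm(h)}}+\frac{\log n}{\sqrt{n\ell m(h)}}+\omega_\ell^2+\frac{\log n}{\ell}.\tag{4}
$$

Let $h$ range over a grid of at most $n$ values, and $\ell$ over the usable powers of two. Call $(h,\ell)$ *certified* if $T_h\ge C_*\mathcal R(h,\ell)$. Let $\hat I(b)$ be the interval of all $t\in\{1,\dots,n\}$ with $|t-\hat\tau(h,\ell)|\le\ell$ for every certified pair. It depends on $b$ through (4).

**Strong changes.** Let $\check\tau(h)$ minimize, over $3n_0\le t\le n-2n_0$,

$$
\sum_{3n_0<s\le t}|\phi_s-\hat f_{E_1}(x_s)|^2+\sum_{t<s\le n-2n_0}|\phi_s-\hat f_{E_4}(x_s)|^2 .
$$

**Summary of algorithm and complexity.** In the *cube model*, $\mathcal X=[0,1]^p$ carries the sup-norm, $F_X$ is uniform, and $b\in(0,1]$. We take $m(h)=\min\{h,1\}^p$ and $r_\ell=(80\Lambda\log n/\ell)^{1/p}$, and write

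$$
\Gamma_n(b)=(\log n/n)^{\min\{b/p,\,1/2\}} .
$$

Raising $b$ lowers (4), so the intervals $\hat I(b)$ are nested and decreasing in $b$. The constants $C_*,C_{**}$ are fixed in Appendix B and do not depend on $b$.

> **Algorithm 1** Adaptive localization in the cube model
>
> **input:** the observations and $\Lambda,L,\rho_0$.
> 1. Compute $T_h$ and $\hat\tau(h,\ell)$ on the grid $h\in\{2^{-j}:1\le2^j\le n\}$.
> 2. Compute $T_{h_*}$ and $\check\tau(h_*)$ at $h_*=(\log n/n)^{1/(2p)}$.
> 3. Retain the exponents $b'\in(0,1]$ with $T_{h_*}<C_{**}\Gamma_n(b')$.
> 4. Let $\hat I$ be the smallest nonempty set among $\{1,\dots,n\}$ and the $\hat I(b')$ with $b'$ retained.
>
> **output:** the point $\hat\tau$ of $\hat I$ nearest to $\check\tau(h_*)$.

All products $\langle\Pi\mathbb I_S,\Pi\mathbb I_{S'}\rangle$ can be found in one pass over pairs of pilot points. Given the cell labels, the whole sequence $\bar\Delta_t$ therefore costs $O(n^2)$ operations, and Algorithm 1 costs $O(n^2\log^2n)$.

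## 5 Theory

All proofs are in the Appendix. Condition (2) and the following assumptions are in force throughout.

**Assumption 1** (small balls). *$F_X(B(x,h))\ge m(h)>0$ for all $x\in\mathcal X$ and $h>0$.*

**Assumption 2** (Hölder continuity). *$|f_i(x)-f_i(x')|\le L\,d(x,x')^b$ for $i=0,1$ and all $x,x'$.*

**Assumption 3** (bounded kernel). *$k_Y$ is measurable and positive definite, $k_Y(y,y)\le1$, and $\mathcal H$ is separable.*

**Remark 5.1.** Up to normalization and the usual separability convention, these follow from the assumptions of [1]. If (2) holds only given $\mathcal F_{t-k}$, our results apply to every $k$-th pair. This covers autoregressions of fixed order on $[0,1]$ whose transition densities are bounded above and away from zero.

**Theorem 5.1.** *With probability at least $1-n^{-2}$, the following hold for all $t\in\mathcal T$ simultaneously.*

*(1) Under the null,*

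$$
|\bar\Delta_t|\le C\left(\frac{\log n}{n\sqrt{m(h)}}+\omega_\ell\sqrt{\frac{\log n}{nm(h)}}+\omega_\ell^2\right).
$$

*If $\Lambda=1$, the first term suffices and Assumption 2 is not needed.*

*(2) Under the alternative, if $nm(h)\ge\log n$,*

$$
|\bar\Delta_t-\delta_t\Delta_0|\le C\left(h^{2b}+\omega_\ell+\frac\ell n+\sqrt{\frac{\log n}n}\right),\qquad 
\delta_t=\min\left\{\frac{\tau^*}{t},\frac{n-\tau^*}{n-t}\right\}^2 .
$$

**Remark 5.2.** The null bound of [1] is of order at least $\psi(\log t/t)/(nm(h))$, where $\psi$ is the Kolmogorov entropy of $\mathcal X$. Their Assumption 5 forces $\psi(\log n/n)\ge c\log n$ and $nm(h)/\log n\to\infty$. In their setting we may therefore take $r_\ell=h$ and $\ell=\lceil\max\{80\log n/m(h),\sqrt n\}\rceil=o(n)$. Hoeffding's inequality and the Borel–Cantelli lemma give $\Delta_0\to\Delta$ almost surely. So $\bar\Delta_t$ has the same almost sure limit as their statistic, now uniformly in $t$, and the null bound improves by a factor of order $m(h)^{-1/2}$ or more.

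**Theorem 5.2.** *(1) With probability at least $1-n^{-2}$, no pair is certified under the null. Under the alternative, with the same probability, $\tau^*\in\hat I(b)$, and every pair in the grid with*

$$
\Delta\ge C\{h^{2b}+\mathcal R(h,\ell)\}\tag{5}
$$

*is certified, so that $\hat I(b)$ has diameter at most $2\ell$.*

*(2) If $\Delta\ge C\{h^{2b}+\omega_{n_0}+\log n/(nm(h))\}$, then for all $u>0$,*

$$
\mathbb P\big(|\check\tau(h)-\tau^*|>u/\Delta\big)\le C/u+n^{-2}.
$$

*If $\Lambda=1$, the condition may be weakened by replacing $\omega_{n_0}$ with $\omega_{n_0}^2$.*

The next two theorems establish (1). Their constants may also depend on $p$, $b$ and $L$. We abbreviate $\Gamma_n=\Gamma_n(b)$.

**Theorem 5.3.** *In the cube model, the output of Algorithm 1 satisfies the following for some constant $C_0$.*

*(1) If $\Delta\ge C_0\Gamma_n$, then $\mathbb P(|\hat\tau-\tau^*|>u/\Delta)\le C/u+2n^{-2}$ for all $u>0$.*

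*(2) If $0<\Delta<C_0\Gamma_n$, then with probability at least $1-C/\log n$,*

$$
|\hat\tau-\tau^*|\le C\big(\Delta^{-1}+\Gamma_n^2\,\Delta^{-2-p/(2b)}\big)\log n .
$$

**Theorem 5.4.** *Consider the cube model with $\mathcal Y=\{-1,1\}$ and $k_Y(y,y')=yy'$. If $p>2b$, suppose $\Lambda>1$. Put $a=2^p+2$. For every estimator $\hat\tau$ and every $\kappa\in(0,1/9]$, some process in the model has $\Delta\ge\kappa$ and $\mathbb P(|\hat\tau-\tau^*|\ge c\,\ell_\kappa)\ge1/3$, where one may take*

*(1) $\ell_\kappa=\min\{n,\kappa^{-1}\}$ in all cases;*

*(2) $\ell_\kappa=\min\{n,\ n^{-2\gamma}\kappa^{-2-p/(2b)}(\log n)^{-a}\}$ if $\kappa\le n^{-\gamma}(\log n)^{-a}$.*

**Remark 5.3.** Feedback has a polynomial cost exactly when $p>2b$. For $p\le2b$, the lower bound already holds with $\Lambda=1$. For $p>2b$, consider the range $n^{-2b/(2b+p)}\ll\Delta\ll n^{-b/p}$. There Theorem 5.2(2) gives error $O_P(1/\Delta)$ for independent covariates, while Theorem 5.4 excludes this for every $\Lambda>1$. The loss occurs even though $f_0$ and $f_1$ can be estimated uniformly with error $o_P(\sqrt\Delta)$; see (12).

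For example, let $p=4$ and $b=1$. As $\Delta$ falls past $n^{-1/4}$, the minimax error jumps from about $n^{1/4}$ to about $n^{1/2}$. At $\Delta=n^{-0.3}$, it is $n^{0.3}$ without feedback and about $n^{0.7}$ with it.

**Remark 5.4.** In the least favorable processes, the covariate mechanism depends on fine oscillations of $f_0$ and $f_1$. After the change, it uses them to align the new responses with the noise of a window before the change. That window then appears to belong to the new regime. The lower bound transfers, with other constants, to any kernel that separates two points of $\mathcal Y$, since for two-valued responses $f_i$ is affine in the conditional probability.

## 6 Conclusion and Discussion

Fixing weights through quotas sharpens the guarantee of [1] and makes it available under feedback. It also gives nearly minimax localization, with a jump in the rate when $p>2b$. Our bounds match up to constants for strong changes. Logarithmic gaps remain for weak changes and in the position of the jump. We treat one interior change and require bounds on $\Lambda$ and $L$. Multiple changes, and practical calibration of the constants, are left open.

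## References

[1] L. Nie and D. Nicolae. Detection and localization of changes in conditional distributions. *NeurIPS*, 2022.

[2] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470.

[3] O. H. Madrid Padilla, Y. Yu, D. Wang and A. Rinaldo. Optimal nonparametric multivariate change point detection and localization. arXiv:1910.13289.

[4] C. M. Madrid Padilla, H. Xu, D. Wang, O. H. Madrid Padilla and Y. Yu. Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491.

[5] R. Hore and A. Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

[6] M. Mohr and L. Selk. Estimating change points in nonparametric time series regression models. arXiv:1909.07178.

[7] J. Yan, Z. Li and X. Zhang. Distance and kernel-based measures for global and local two-sample conditional distribution testing. arXiv:2210.08149.

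[8] P.-F. Massiani, C. Fiedler, L. Haverbeck, F. Solowjow and S. Trimpe. Kernel conditional tests from learning-theoretic bounds. arXiv:2506.03898.

[9] N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[10] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

[11] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

[12] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

[13] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

[14] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

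[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

## Appendix A: Auxiliary Results

The first lemma is a variant of Pinelis's inequality [15].

**Lemma A.1.** *Let $(M_t)$ be a martingale in a separable Hilbert space, with $M_0=0$ and $\|M_t-M_{t-1}\|\le c_t$ for predictable $c_t$. For $V,z>0$,*

$$
\mathbb P\Big(\exists t:\ \|M_t\|\ge\sqrt{2Vz},\ \sum_{s\le t}c_s^2\le V\Big)\le2e^{-z}.
$$

*In particular, $\mathbb E\|M_t\|^4\le CV^2$ if $\sum_sc_s^2\le V$ almost surely.*

*Proof.* Put $r=\|M_{t-1}\|$. Then $\|M_t\|^2\le r^2+c_t^2+2\langle M_{t-1},M_t-M_{t-1}\rangle$. The right side lies in $[(r-c_t)^2,(r+c_t)^2]$, and its conditional mean is the midpoint. Since $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex, the conditional mean of $\cosh(\lambda\|M_t\|)$ is at most $\cosh(\lambda r)\cosh(\lambda c_t)$. Hence $\cosh(\lambda\|M_t\|)\exp(-\lambda^2\sum_{s\le t}c_s^2/2)$ is a supermartingale. Apply Ville's inequality with $\lambda=\sqrt{2z/V}$, and integrate the tail for the moment bound. ∎

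**Lemma A.2.** *With probability at least $1-Cn^{-7}$:*

*(a) every quota of every block is filled;*

*(b) $\Delta/(2\Lambda)-C\log n/n_0\le\Delta_0\le2\Lambda\Delta+C\log n/n_0$;*

*(c) for a given $h$ with $n_0m(h)\ge80\Lambda\log n$, every $A\in\mathcal P_h$ has $\hat F(A)\ge m(h)/(2\Lambda)$.*

*Proof.* For adapted $X_t\in[0,1]$, we have $\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]\le\exp\{(e^\lambda-1)\mathbb E[X_t\mid\mathcal F_{t-1}]\}$. So Chernoff's bounds apply: $\mathbb P(\sum X_t\le\mu/2)\le e^{-\mu/8}$ if the conditional means sum to at least $\mu$, and $\mathbb P(\sum X_t\ge2\mu)\le e^{-\mu/3}$ if they sum to at most $\mu$.

Fix a block and a stratum $S$. By (2) and (3), outside probability $2n^{-10}$, we have $\hat F(S)\le2\Lambda F_X(S)$ and the block visits $S$ at least $\lceil\ell F_X(S)/(2\Lambda)\rceil\ge q_S$ times. There are at most $n^3$ such pairs, which proves (a). Part (c) follows from the same lower tail bound.

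For (b), use $X_t=|g(x_t)|^2/4$. In the upper tail take $\mu=n_0\Lambda\Delta/4+30\log n$. In the lower tail take $\mu=n_0\Delta/(4\Lambda)$; the claim is trivial if this is below $80\log n$. ∎

**Decomposition.** Let $\varepsilon_t=\phi_t-f_i(x_t)$, where $i$ is the regime at time $t$. Then $|\varepsilon_t|\le2$, and $\varepsilon_t$ has mean zero given $\mathcal G_{t-1}=\mathcal F_{t-1}\vee\sigma(x_t)$. Define $\xi_J$ as $\hat f_J$ with $\varepsilon_t$ in place of $\phi_t$. If the quotas are filled and $J$ lies in regime $i$, then

$$
\hat f_J=\Pi f_i+\beta_J+\xi_J,\qquad\sup_x|\beta_J(x)|\le C\omega_{|J|}.\tag{6}
$$

Indeed, $\beta_J$ is $\Pi$ applied to the function that equals $q_S^{-1}\sum_{t\in J_S}f_i(x_t)-f_i(\cdot)$ on $S$, and strata have diameter at most $4r_{|J|}$. If $J$ straddles $\tau^*$, the same identity holds with $i=0$ and $|\beta_J|\le2$.

When $\Lambda=1$ there is a second version of (6) for blocks within one regime. Center $\phi_t$ at the $F_X$-average of $f_i$ over the stratum of $x_t$, and let $\mathcal G_{t-1}$ add only that stratum to $\mathcal F_{t-1}$. Then $\beta_J$ obeys the same bound and depends only on the pilot, $i$ and $|J|$. The next lemma holds for both versions.

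**Lemma A.3.** *Let $\xi=\sum_Jc_J\xi_J$ and $\xi'=\sum_{J'}c'_{J'}\xi_{J'}$, where the coefficients are deterministic and all the blocks are disjoint. Put $\sigma^2=\sum_Jc_J^2/|J|$, and define $\sigma'$ likewise. If $v$ is determined by the pilot, then with probability at least $1-Cn^{-9}$,*

$$
|\langle\xi,v\rangle|\le C\sigma\|v\|\sqrt{\log n},\qquad
\|\xi\|\le C\sigma\sqrt{\frac{\log n}{m(h)}},\qquad
|\langle\xi,\xi'\rangle|\le\frac{C\sigma\sigma'\log n}{\sqrt{m(h)}}.
$$

*Proof.* Condition on $\mathcal F_{n_0}$. A *slot* $j$ consists of a block $J$, a stratum $S$ and a rank at most $q_S$. Its weight $u_j=c_J\Pi\mathbb I_S/q_S$ is now deterministic. We have $\xi=\sum_ju_j\varepsilon_{(j)}$, where $\varepsilon_{(j)}$ is the noise of the observation filling the slot, or zero if it stays empty. The slot filled at time $t$, if any, is $\mathcal G_{t-1}$-measurable, and no slot is filled twice. By (3), there are at most $n$ slots in total.

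For any scalar or $\mathcal H$-valued $v$, Cauchy–Schwarz and $\hat F(S)/q_S\le4\Lambda^2/|J|$ give

$$
\sum_j\Big|\int u_jv\,d\hat F\Big|^2=\sum_Jc_J^2\sum_{S:\,q_S>0}\frac1{q_S}\Big|\int_S\Pi v\,d\hat F\Big|^2\le4\Lambda^2\sigma^2\|v\|^2.\tag{7}
$$

Summing (7) over an orthonormal basis of the scalar range of $\Pi$ gives $\sum_j\|u_j\|^2\le C\sigma^2/m(h)$. Lemma A.1 with $z=10\log n$ now yields the first two bounds.

For the third, put $w_{jk}=\langle u_j,u'_k\rangle$. Applying (7) to each $u_k'$ gives $W:=\sum_{j,k}w_{jk}^2\le C\sigma^2\sigma'^2/m(h)$. For a slot $j$ of $\xi$, let $H_j(t)$ be the sum of $w_{jk}\varepsilon_{(k)}$ over the slots $k$ of $\xi'$ filled by time $t$. Define $H_k(t)$ symmetrically. By Lemma A.1, outside probability $2n^{-9}$, we have $\max_t|H_j(t)|^2\le8z\sum_kw_{jk}^2$ for every $j$, and likewise for every $k$.

Now $\langle\xi,\xi'\rangle$ is the final value of a martingale whose increment is $\langle\varepsilon_t,H_j(t-1)\rangle_{\mathcal H}$ when time $t$ fills a slot $j$ of either family. On the event above, the squares of the predictable bounds $2|H_j(t-1)|$ sum to at most $64zW$. Apply Lemma A.1 once more. ∎

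## Appendix B: Proofs of the Upper Bounds

Each proof uses Lemma A.3 at most $Cn^3$ times. Together with Lemma A.2, the exceptional probability is below $n^{-2}$.

### B.1 Proof of Theorem 5.1

For $t\in\mathcal T$, both $s$ and $R-s$ are at least $cn/\ell$. So the coefficients in $\hat g_t$ have sum zero, absolute sum two, size at most $C\ell/n$, and $\sigma^2\le C/n$. The same holds for $\hat g_t'$.

Under the null, (6) gives $\bar\Delta_t=\langle\beta+\xi,\beta'+\xi'\rangle$ with $\|\beta\|,\|\beta'\|\le C\omega_\ell$. Cauchy–Schwarz and Lemma A.3 prove (1). If $\Lambda=1$, use the second version of (6). All the $\beta_J$ then coincide, so $\beta=\beta'=0$ without any smoothness.

Under the alternative, let $s^*$ count the $J_r$ that begin at or before $\tau^*$. Their coefficients sum to $\min\{s^*/s,(R-s^*)/(R-s)\}=\sqrt{\delta_t}+O(\ell/n)$. At most one block straddles $\tau^*$. Hence

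$$
\hat g_t=\sqrt{\delta_t}\,\Pi g+\beta+\xi,\qquad\|\beta\|\le C(\omega_\ell+\ell/n),
$$

and similarly for $\hat g'_t$. Since $nm(h)\ge\log n$, Lemma A.3 bounds $\|\xi\|$ and $\|\xi'\|$ by $C$. It also bounds $|\langle\xi,\Pi g\rangle|$, $|\langle\xi',\Pi g\rangle|$ and $|\langle\xi,\xi'\rangle|$ by $C\sqrt{\log n/n}$. Finally,

$$
0\le\Delta_0-\|\Pi g\|^2=\|g-\Pi g\|^2\le Ch^{2b}.\tag{8}
$$

Expanding the inner product proves (2). ∎

### B.2 Proof of Theorem 5.2(1)

Put $D=\|\Pi g\|^2$, and let $J$ lie in one regime. By (6),

$$
Z_J=\langle\Pi g+\beta+\xi,\ \pm\tfrac12\Pi g+\beta'+\xi'\rangle,
$$

with the plus sign before the change. Here $\|\beta\|\le C\omega_{n_0}$, $\|\beta'\|\le C\omega_\ell$, $\sigma^2\le C/n$ and $\sigma'^2\le C/\ell$.

By Lemma A.3, the terms containing exactly one factor $\Pi g$ total at most $C\sqrt D(\omega_\ell+\sqrt{\log n/\ell})\le D/4+C\mathcal R(h,\ell)$. The products $\langle\beta,\xi'\rangle$, $\langle\xi,\beta'\rangle$, $\langle\xi,\xi'\rangle$ and $\langle\beta,\beta'\rangle$ are bounded by multiples of the first four terms of (4), in that order. The same expansion applies to $T_h$. Thus, for some $C_1$,

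$$
|Z_J\mp D/2|\le D/4+C_1\mathcal R(h,\ell),\qquad|T_h-D|\le D/4+C_1\mathcal R(h,n_0).\tag{9}
$$

Set $C_*=7C_1$, and note that $\mathcal R(h,n_0)\le\mathcal R(h,\ell)$. If $(h,\ell)$ is certified, (9) gives $D/4>C_1\mathcal R(h,\ell)$. This is impossible under the null. Under the alternative, it makes $Z_J$ positive for all blocks before the change and negative for all blocks after it. A full block follows the change, because $\tau^*\le n-6n_0$. Hence $|\hat\tau(h,\ell)-\tau^*|\le\ell$, and so $\tau^*\in\hat I(b)$.

Combining (8), (9) and Lemma A.2(b) gives

$$
c\Delta-C\{h^{2b}+\mathcal R(h,n_0)\}\le T_h\le C\{\Delta+\mathcal R(h,n_0)\}.\tag{10}
$$

The left inequality shows that (5) implies certification. ∎

### B.3 Proof of Theorem 5.2(2)

As $\Delta\le4$, the hypothesis with a large constant implies $n_0m(h)\ge80\Lambda\log n$. Condition on $\mathcal F_{n_0}$, for a pilot satisfying Lemma A.2(c). Taking $v=\mathbb I_A/\hat F(A)$ in (7) shows that the slot weights of $E_1$, and those of $E_4$, satisfy

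$$
\sup_x\sum_ju_j(x)^2\le\frac{C}{nm(h)}.\tag{11}
$$

Apply Lemma A.1 on each cell and use (6). Outside probability $Cn^{-7}$,

$$
\mathrm{err}:=\sup_x\max\{|\hat f_{E_1}-f_0|,|\hat f_{E_4}-f_1|\}(x)\le C\left(h^b+\omega_{n_0}+\sqrt{\frac{\log n}{nm(h)}}\right).\tag{12}
$$

**A basic inequality.** Suppose $\check\tau=\tau^*-k$ with $k\ge1$, and put $I_k=(\tau^*-k,\tau^*]$. The case $\check\tau=\tau^*+k$ is identical, with $I_k=(\tau^*,\tau^*+k]$. Comparing the criterion at $\check\tau$ and at $\tau^*$ gives

$$
\sum_{s\in I_k}\big(\tfrac12|g(x_s)|^2-2\,\mathrm{err}^2\big)\le2\Big|\sum_{s\in I_k}\langle\varepsilon_s,\hat g(x_s)\rangle_{\mathcal H}\Big|.
$$

Define

$$
X_s^{(1)}=|g(x_s)|^2-\mathbb E[|g(x_s)|^2\mid\mathcal F_{s-1}],\quad
X_s^{(2)}=\langle\varepsilon_s,(\Pi g+\xi_{E_1})(x_s)\rangle_{\mathcal H},\quad
X_s^{(3)}=\langle\varepsilon_s,\xi_{E_4}(x_s)\rangle_{\mathcal H}.
$$

The conditional mean of $|g(x_s)|^2$ is at least $\Delta/\Lambda$. The bias $\beta_{E_1}-\beta_{E_4}$ contributes at most $Ck\omega_{n_0}$ to the right side. By the hypothesis and (12),

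$$
\frac{k\Delta}{4\Lambda}\le2\sum_{i=1}^3\Big|\sum_{s\in I_k}X_s^{(i)}\Big|.\tag{13}
$$

**Maximal inequalities.** We claim that, for $i=1,2,3$ and with $I_k$ restricted to the search range,

$$
\mathbb E\max_{k\le2^r}\Big|\sum_{s\in I_k}X_s^{(i)}\Big|^2\le C2^r\Delta.\tag{14}
$$

The first two sequences are martingale differences. Their variances are at most $C\Delta$, by (2), $|g|\le2$, $|\Pi g-g|\le Ch^b$ and (11). Doob's inequality gives (14), since a sum over $I_k$ is a difference of two forward partial sums within a window of length $2^r$.

The third sequence involves future data. For an interval $I$ in the search range, write

$$
\sum_{s\in I}X^{(3)}_s=\sum_j\langle v_j,\varepsilon_{(j)}\rangle_{\mathcal H},\qquad v_j=\sum_{s\in I}u_j(x_s)\varepsilon_s,
$$

where $j$ runs over the slots of $E_4$. The $v_j$ are known before $E_4$ begins. Lemma A.1, applied conditionally, bounds the fourth moment of this sum by $C\,\mathbb E(\sum_j|v_j|^2)^2$. The vector $(v_j)_j$ is itself a sum of $|I|$ martingale differences, each of norm at most $C\sqrt\Delta$ by (11). So the fourth moment is at most $C(|I|\Delta)^2$.

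Each $I_k$ is a union of at most one interval of each length $2^l$, from the dyadic grid anchored at $\tau^*$. The $L^4$ norm of the maximum in (14) is therefore at most

$$
C\sum_{l=0}^r\{2^{r-l}(2^l\Delta)^2\}^{1/4}\le C(2^r\Delta)^{1/2}.
$$

This proves the claim.

**Conclusion.** By (14), the probability that (13) holds for some $k\in(2^{r-1},2^r]$ is at most $C/(2^r\Delta)$. Summing over $r$ with $2^r>u/\Delta$ gives $C/u$.

If $\Lambda=1$, use the second version of (6) for $E_1$ and $E_4$. The bias is then determined by the pilot and can be included in $X^{(2)}$, where it adds at most $C\omega_{n_0}^2$ to the variance bound. The term $Ck\omega_{n_0}$ no longer appears. ∎

### B.4 Proof of Theorem 5.3

Work on the event of Section B.2, with (10) also holding at $h_*$. Each of $h_*^{2b}$, $\omega_{n_0}$, $\log n/(nh_*^p)$ and $\mathcal R(h_*,n_0)$ is at most $C\Gamma_n$, with $C$ free of $b$. By (10),

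$$
c\Delta-C\Gamma_n\le T_{h_*}\le C\Delta+C\Gamma_n .
$$

Choose $C_{**}$ so that $T_{h_*}\ge C_{**}\Gamma_n$ implies the hypothesis of Theorem 5.2(2) at $h_*$. Then choose $C_0$ so that $\Delta\ge C_0\Gamma_n$ implies $T_{h_*}\ge C_{**}\Gamma_n$.

**Case $T_{h_*}\ge C_{**}\Gamma_n$.** Every retained exponent is less than $b$, so $\hat I\supseteq\hat I(b)\ni\tau^*$. Projection onto an interval containing $\tau^*$ cannot increase the error. Hence $|\hat\tau-\tau^*|\le|\check\tau(h_*)-\tau^*|$. Theorem 5.2(2) now proves (1). With $u=\log n$, it also proves (2) in this case.

**Case $T_{h_*}<C_{**}\Gamma_n$.** Here $\Delta<C_0\Gamma_n$ and $b$ is retained, so both $\hat\tau$ and $\tau^*$ lie in $\hat I(b)$. Let $h$ be the largest dyadic number with $h^{2b}\le c_2\Delta$. Let $\ell$ be the least power of two above

$$
C_2\{\Delta^{-1}+h^{-p}(\Gamma_n/\Delta)^2\}\log n,
$$

where $c_2$ is small and $C_2$ is large. This $\ell$ has the order claimed in (2). If $\ell>n_0$, there is nothing to prove.

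Otherwise $n\ge\ell\ge80\Lambda h^{-p}\log n$, so $(h,\ell)$ is in the grid and $r_\ell\le h$. The last two terms of (4) total at most $h^{2b}+\Delta/C_2$. Since $\gamma\le1/2$, we have $\sqrt{\log n/n}\le\Gamma_n$ and $\omega_\ell\le C\Gamma_n\sqrt{n/\ell}$. The first three terms therefore total at most

$$
C\Gamma_n\sqrt{\log n/(\ell h^p)}\le C\Delta/\sqrt{C_2}.
$$

So (5) holds, and $|\hat\tau-\tau^*|\le2\ell$. ∎

## Appendix C: Proof of the Lower Bound

Here $f_i$ is the conditional mean of $y_t\in\{-1,1\}$. Put $K=2^p$ and $e_n=c_0(n\log^Kn)^{-\gamma}$, for a small constant $c_0$. We first show that the model can imitate any predictable drift of size $e_n$.

**Lemma C.1.** *Let $\mu_0,\mu_1$ be bounded by $1/2$ and $b$-Hölder with constant $L/2$. For $\tau\in\mathcal T$, let $\mu_{(t)}$ be $\mu_0$ if $t\le\tau$ and $\mu_1$ otherwise. Consider a process in which each $x_t$ is uniform and independent of the past, and $y_t$ has conditional mean $\mu_{(t)}(x_t)+v_t(x_t)$. Suppose the function $v_t$ is determined by the earlier pairs and $|v_t|\le e_n$.*

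*Then the law of this process is within total variation $o(1)$ of a mixture of processes in the model, each with change point $\tau$ and $f_1-f_0=\mu_1-\mu_0$. The $o(1)$ is uniform in $\mu_0,\mu_1,\tau$ and $(v_t)$.*

*Proof.* If $p\le2b$, simply delete the drift. The Kullback–Leibler divergence between the two laws is at most $4ne_n^2/3=o(1)$. From now on let $p>2b$.

**The functions.** Put $G=\lceil(n\log^Kn)^{1/p}\rceil$, and consider the grid of mesh $1/G$ on the cube. Let $\varphi_j$ be the multilinear hat function at vertex $j$, so that $\sum_j\varphi_j=1$. Let $V(x)$ be the $K$ corners of the grid cube containing $x$. For signs $\theta=(\theta_j)$, set

$$
\chi_\theta=\nu\sum_j\theta_j\varphi_j,\qquad\nu=LG^{-b}/(4p).
$$

This function is bounded by $\nu$ and is $2pG\nu$-Lipschitz, so it is $b$-Hölder with constant $L/2$. We construct a process $P_\theta$ with $f_i=\mu_i+\chi_\theta$. Fix a small $\eta>0$, and choose $c_0$ so that $e_n\le\eta\nu$.

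**The sampler.** Put $q=1/\log n$, and keep a number $a_j$ at each vertex, initially zero. To generate pair $t$, repeat the following until a proposal is accepted.

1. Propose a uniform $x$, and put $u=v_t(x)/\nu$.
2. For each $j\in V(x)$, independently toss a coin with success probability $q(1+\theta_ju)/(1+\theta_ja_j)$. Replace $a_j$ by $u$ after a success, and by $(a_j-qu)/(1-q)$ after a failure.
3. If all $K$ coins succeed, accept $x_t=x$. Draw $j\in V(x)$ with probability $\varphi_j(x)$, and draw $y_t$ with mean $\mu_{(t)}(x)+\nu\theta_j$. Replace this $a_j$ by $(u+z)/(1+uz)$, where $z=\nu y_t/(1+y_t\mu_{(t)}(x))$.

The sampler *aborts*, before tossing coins, as soon as some vertex has been a corner of more than $\log n$ proposals in total. From then on it accepts each proposal with probability $q^K$, and draws $y_t$ with mean $(\mu_{(t)}+\chi_\theta)(x_t)$. Let $\mathcal F_t$ record the whole transcript up to $y_t$.

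**$P_\theta$ is in the model.** By construction, $y_t$ has conditional mean $(\mu_{(t)}+\chi_\theta)(x_t)$. It remains to check (2).

We have $|u|\le\eta$ and $|z|\le2\nu=o(1)$. So $|a_j|\le2\eta$ after a success or a response update. A failure multiplies $|a_j|+\eta$ by at most $(1-q)^{-1}$. Before an abort, therefore,

$$
|a_j|\le3\eta(1-q)^{-\log n}\le9\eta .
$$

All coin probabilities thus lie between $q(1-\eta)/(1+9\eta)$ and $q(1+\eta)/(1-9\eta)$. For $\eta$ small in terms of $\Lambda$ and $p$, the acceptance probability varies with $x$ by a factor of at most $\Lambda$. Given the earlier transcript and acceptance, the proposal then has density in $[\Lambda^{-1},\Lambda]$. The law of $x_t$ given $\mathcal F_{t-1}$ is a mixture of such laws, so (2) holds.

**The mixture.** Let the $\theta_j$ be independent fair signs. We claim that, until an abort, they are independent given the transcript, with means $a_j$.

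Suppose this holds before a proposal. The joint probability of the value $\theta_j$ and a success of coin $j$ is

$$
\frac{1+\theta_ja_j}{2}\cdot\frac{q(1+\theta_ju)}{1+\theta_ja_j}=q\,\frac{1+\theta_ju}2 .
$$

So the coins are independent with success probability $q$, and step 2 is Bayes' rule. In step 3 the likelihood is proportional to $1+\theta_jz$, and the update is again Bayes' rule. Each likelihood factor involves one coordinate, which preserves independence and proves the claim.

Under the mixture, every proposal is thus accepted with probability $q^K$, regardless of $x$ and the past. Hence $x_t$ is uniform and independent of the past. Before an abort, all corners have posterior mean $u$ at acceptance, so $y_t$ has conditional mean $\mu_{(t)}(x_t)+v_t(x_t)$. If responses after an abort were also drawn with this mean, the data would have exactly the target law. The total variation distance is therefore at most the abort probability.

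With probability at least $1-e^{-n/4}$, at most $\lceil2n\log^Kn\rceil$ proposals are needed. Among that many proposals, the number with a given corner is binomial with mean at most $3K$. So the abort probability is at most

$$
e^{-n/4}+(G+1)^p(3eK/\log n)^{\log n}=o(1).\qquad∎
$$

### Proof of Theorem 5.4

Put $\tau=\lfloor n/2\rfloor$. In both parts we compare the change points $\tau$ and $\tau+\ell$. No estimate can be at distance less than $\ell/2$ from both. So if the two laws have total variation distance $d_0$, one of them has error probability at least $(1-d_0)/2$.

**Part (1).** Take independent uniform covariates, $f_0=0$, $f_1=\sqrt\kappa$ and $\ell=\lceil\min\{n,\kappa^{-1}\}/9\rceil$. The Kullback–Leibler divergence is at most $\ell\kappa\le2/9$. Pinsker's inequality gives $d_0\le1/3$.

**Part (2): the prior.** We may assume $\kappa\ge e_n^2$. Indeed, the claimed bound already equals $cn$ at $\kappa=e_n^2$, because $\gamma(2+p/b)>1$, and lowering $\kappa$ enlarges the class.

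Divide the cube into $N=H^p$ subcubes with centers $z_k$, and put $\psi_k(x)=(1-2H\|x-z_k\|_\infty)_+$. The number $c_p=N\int\psi_k^2\in(0,1)$ depends only on $p$. Set

$$
\alpha=2\sqrt{\kappa/c_p},\qquad H=\lfloor(L/(4\alpha))^{1/b}\rfloor,\qquad g_w=\alpha\sum_kw_k\psi_k,
$$

with $w_k$ independent and uniform on $[-1,1]$. Then $e_n\le\alpha\le1/2$, and $g_w$ is $b$-Hölder with constant $L/2$. Also $N\asymp\kappa^{-p/(2b)}\to\infty$ and $N\le Cn\log^Kn$. Since $\mathbb Ew_k^2=1/3$, we have $\int g_w^2\ge\kappa$ with probability $1-o(1)$.

For a small constant $c_1$, put

$$
M=\frac{c_1e_n^2}{\alpha^4\log n},\qquad\ell=\lfloor\min\{NM,\,n/8\}\rfloor .
$$

By the upper bound on $\kappa$ and the choice of $a$, we have $M\ge\log^2n$ and $\ell\ge c\,\ell_\kappa$. Let $Q$ be the mixture over $w$ of the processes with independent uniform covariates, $f_0=0$, $f_1=g_w$ and change point $\tau$.

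**The posterior moves little by time $\tau+\ell$.** Under $Q$, given the data up to a time $t\in[\tau,\tau+\ell]$, the $w_k$ are independent, with log-likelihoods

$$
\lambda_{k,t}(w_k)=\sum_{\tau<s\le t}\log\{1+\alpha w_k\psi_k(x_s)y_s\}.
$$

By Chernoff's bound, with probability $1-o(1)$ each subcube receives at most $2M$ of these $\ell$ observations. Given $w$, the response means are at most $\alpha$ in absolute value. Lemma A.1 with $V=8M$ and $z=2\log n$ then gives, with probability $1-o(1)$,

$$
\max_{k,t}\Big|\sum_{\tau<s\le t}\psi_k(x_s)y_s\Big|\le2\alpha M+\sqrt{32M\log n}.
$$

Call the intersection of these two events $\mathcal E$. Put $\zeta=e_n/(6\alpha)\le1/6$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, on $\mathcal E$ we have, for $c_1$ small enough,

$$
|\lambda_{k,t}|\le4\alpha^2M+\alpha\sqrt{32M\log n}\le\zeta .
$$

Each posterior density relative to the prior therefore lies in $[e^{-2\zeta},e^{2\zeta}]\subset[1-3\zeta,1+3\zeta]$. This has two consequences on $\mathcal E$.

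First, for $\tau<t\le\tau+\ell$, the predictive mean $\bar g_t(x)=\mathbb E_Q[g_w(x)\mid\text{pairs before }t]$ satisfies $|\bar g_t|\le3\alpha\zeta\le e_n$.

Second, let $\Psi$ act on each coordinate as the increasing map from the prior to the posterior at time $\tau+\ell$. The two distribution functions differ by at most $3\zeta$, and the prior density is $1/2$. So $\Psi$ moves each coordinate by at most $6\zeta$, and $|g_{\Psi w}-g_w|\le e_n$ for all $w$.

**Imitating $Q$ with a later change.** Draw $w'$ from the prior. Generate independent uniform covariates, and responses with conditional mean

$$
\begin{cases}
0,&t\le\tau,\\
\bar g_t(x_t),&\tau<t\le\tau+\ell,\\
g_{w'}(x_t)+(g_{\Psi w'}-g_{w'})(x_t),&t>\tau+\ell .
\end{cases}
$$

The first $\tau+\ell$ pairs have their $Q$-law and are independent of $w'$. Given these pairs, $\Psi w'$ is a draw from the posterior. Hence the whole sample has law exactly $Q$.

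Now clip the drifts $\bar g_t$ and $g_{\Psi w'}-g_{w'}$ to $[-e_n,e_n]$. Clipping is inactive on $\mathcal E$, so it changes the law by $o(1)$ in total variation. For each fixed $w'$, Lemma C.1 applies to the clipped process, with $\mu_0=0$, $\mu_1=g_{w'}$ and change point $\tau+\ell$.

Thus $Q$, a mixture of processes with change point $\tau$, is within $o(1)$ of a mixture of processes in the model with change point $\tau+\ell$. In both mixtures, the components with $\Delta<\kappa$ have mass $o(1)$. Some component with $\Delta\ge\kappa$ therefore has $\mathbb P(|\hat\tau-\tau^*|\ge\ell/2)\ge1/2-o(1)\ge1/3$. ∎
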